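# The Cost of Allocating Bits to Kernels: Tight Worst-Case Bounds for Multi-Kernel Hamming Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-kernel hashing divides $b$ bits among several kernels, concatenates the resulting keys, and ranks a database by total Hamming distance. We determine how accurate this design can be when the target similarity is a weighted sum of a fixed number $m\ge2$ of normalized kernels. The allocation and hash functions may be arbitrary, learned and randomized, but queries and database points use the same encoder. Error is measured after the best monotone calibration of Hamming distance for each query. As $b\to\infty$, the optimal worst-case mean squared error is $\Theta(\log b/b)$. For each fixed $p>2$, the optimal squared $L^p$ error is $\Theta(\log^2 b/b)$. Hashing the combined kernel gives $\Theta(1/b)$ in both cases. Allocating bits to kernels therefore costs an unbounded factor in code length in the worst case, already for two kernels.

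**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]

**General Terms:** Algorithms, Theory

**Keywords:** Multi-kernel hashing, Bit allocation, Hamming ranking, Lower bounds

## 1. INTRODUCTION

An image is usually described by several features, each with its own kernel. There are two natural ways to turn these kernels into a binary key. One can add the kernels and hash the sum, or one can hash each kernel separately and concatenate the results.

Xia, Wu, Hoi and Jin [18] take the second route in Boosting Multi-Kernel Locality-Sensitive Hashing (BMKLSH), which learns how many bits each kernel receives. Their analysis concerns a single kernel. Its main statement, their Theorem 2, bounds the mean squared error by spectral and sampling terms plus a term of order $1/b$. That bound is for the real-valued projections, before signs are taken. This leaves open whether the bits of a multi-kernel key can reach the rate $1/b$, given a better allocation or better hash functions.

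We show that they cannot in the worst case, and we find the best possible rates. For a fixed number $m\ge2$ of normalized kernels, the table gives the number of bits needed to recover their weighted sum from the Hamming ranking with $L^p$ error $\varepsilon$, as $\varepsilon\to0$.

| Code | $p=2$ | fixed $p>2$ |
|---|---|---|
| A bit may use all kernels | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| Each bit uses one kernel | $\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2}\log^2\frac1\varepsilon)$ |

The first row follows from standard arguments. The second is our main result.

The gap has a simple source. With one kernel, Hamming distance may be any decreasing function of similarity without harming the ranking. With two kernels, two distances are added before ranking, and this forces each to be nearly affine in its kernel. Affine behavior is expensive for bits. Indeed, we also show that affine estimates from $b$ bits have mean squared error $\Omega(\log^2b/b)$ on a single kernel of rank $O(\log b)$. A skewed spectrum therefore does not carry the rate of [18] over to binary keys.

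Section 2 discusses earlier work. Section 3 states the theorems and proves the lower bounds, Section 4 constructs matching codes, and Section 5 describes the limits of the results.

## 2. RELATED WORK

The relevant literature falls into two groups: constructions of binary codes, and lower bounds for them.

In the first group, random hyperplanes give Hamming distances that estimate angles [5], and Kernelized LSH approximates these hyperplanes from kernel evaluations [12]. Multi-kernel versions allocate bits uniformly [17] or by supervised learning [18]. Jiang, Que and Kulis [10] prove retrieval bounds for a single kernel. Inner products can also be estimated by clipping and randomly rounding Gaussian projections, as in Charikar and Wirth [6] and Dirksen and Stollenwerk [7]. Neyshabur, Makarychev and Srebro [14] show that an unbiased Hamming estimate with scale $\alpha$ has mean squared error at most $\alpha^2/b$, and that different encoders on the two sides allow constant scale for normalized kernels.

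In the second group, Yi, Caramanis and Price [19] show that data-dependent Hamming embeddings of $N$ points need $\Omega(\varepsilon^{-2}\log N/\log\frac1\varepsilon)$ bits for uniform error $\varepsilon$, even with a monotone link of constant range. Alon and Klartag [2] determine the size of general inner-product sketches. These bounds also apply to hashing the combined kernel, so they do not separate the two designs. Closest in technique is the proof by Alon, Makarychev, Makarychev and Naor [3] that the Grothendieck constant of the complete graph grows logarithmically. Our Lemma 5 adapts their idea that bounded functions which reproduce inner products on a sphere must be nearly linear.

Our results go further in two respects. They bound the error of every code in the model, where [3] bounds a scale. They also allow nonlinear calibration, which can hide large errors on rare pairs and changes the answer at $p=2$. We know of no earlier lower bound beyond order $1/b$ in this setting.

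We borrow the trace–rank argument [1], Hyers' stability argument for additive functions [9], and iterative outlier removal [8]. Conditioning on a label of small entropy is in the spirit of correlation rounding [4].

## 3. ANALYSIS OF BIT ALLOCATION

### 3.1 Model and Main Results

An *instance* consists of a data distribution $\mu$, kernels $\kappa_l(x,y)=\langle\phi_l(x),\phi_l(y)\rangle$ for $l=1,\dots,m$, and weights $\alpha_l\ge0$ summing to one. The features $\phi_l(x)$ are unit vectors in separable Hilbert spaces. The target is $\kappa=\sum_l\alpha_l\kappa_l$.

A *code* $h$ maps points to $\{\pm1\}^b$ and may use fresh random coins for each encoding. It is *allocated* if it is a concatenation of $m$ blocks, where block $l$ depends only on $\phi_l(x)$ and on its own independent coins. The block lengths and functions may be chosen with full knowledge of the instance. Every output of BMKLSH is an allocated code.

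Since $\langle h(q),h(y)\rangle$ equals $b$ minus twice the Hamming distance, we define

$$\mathcal E_p(h)=\inf_G\Big(\mathrm E\,\big|G_q(\langle h(q),h(y)\rangle)-\kappa(q,y)\big|^p\Big)^{2/p}.$$

Here $q,y$ are independent samples from $\mu$, and $G_q$ is a nondecreasing function that may depend on $q$ and $h(q)$. Thus $\mathcal E_p$ depends only on the Hamming ranking of each query, including its ties. For $p=2$ it is an unnormalized, per-query analogue of Kruskal's stress [11].

Let $\mathcal R_p^{\rm alloc}(b)$ be the supremum over instances of the infimum of $\mathcal E_p$ over allocated codes. Define $\mathcal R_p^{\rm free}(b)$ in the same way using all codes.

**THEOREM 1.** *Fix $m\ge2$ and $2\le p<\infty$. As $b\to\infty$,*

$$\mathcal R_p^{\rm alloc}(b)=\begin{cases}\Theta(\log b/b),&p=2,\\ \Theta(\log^2b/b),&p>2,\end{cases}\qquad\qquad \mathcal R_p^{\rm free}(b)=\Theta(1/b).$$

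*The lower bounds for allocated codes hold for two kernels of weight $1/2$ and the uniform distribution on a finite database that depends on $b$.*

**THEOREM 2.** *Let $b$ be large, and let $q,y$ be independent and uniform on the unit sphere of $\mathbb R^d$, where $d=\lfloor(\log b)/100\rfloor$. Every code $h$ and all real $w,a$ satisfy*

$$\mathrm E\big(w\langle h(q),h(y)\rangle-a-\langle q,y\rangle\big)^2=\Omega(\log^2b/b).$$

*For every normalized kernel and data distribution, some randomized code has an affine estimate with mean squared error $O(\log^2b/b)$.*

Throughout, logarithms are natural and $b$ is sufficiently large. The symbols $C$, $\lesssim$ and $\gtrsim$ involve constants depending only on $m$ and $p$. In this section a point is understood to carry its coins, so that $h$ is a function of the point.

We use concentration on the unit sphere of $\mathbb R^d$ in the following form [13]: a $\Lambda$-Lipschitz function $F$ of mean zero satisfies $\mathrm Ee^{F}\le e^{C\Lambda^2/d}$. It has a standard consequence.

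**LEMMA 1.** *Let $x$ be uniform on this sphere, and let $\Phi(x)$ be a vector-valued $\Lambda$-Lipschitz function of mean zero. Condition on an event $S$ of probability at least $1/2$, and let $W$ be a finite-valued variable with entropy $H$ under this conditioning. Then*

$$\mathrm E_S\big|\mathrm E_S[\Phi\mid W]\big|^2\lesssim\Lambda^2(H+1)/d.$$

PROOF. For an event $B$, a unit vector $e$ and $s>0$, Jensen's inequality gives

$$s\,\mathrm E[\langle e,\Phi\rangle\mid B]\le\log(1/\Pr B)+Cs^2\Lambda^2/d.$$

Optimizing over $s$ and $e$ gives $|\mathrm E[\Phi\mid B]|^2\lesssim\Lambda^2\log(1/\Pr B)/d$. Average this over the events $B=S\cap\{W=i\}$. $\square$

### 3.2 The Hard Instance

Take four unit spheres. The *ruler* lies in $\mathbb R^3$. The *small*, *medium* and *large test spheres* lie in dimensions

$$\lfloor(\log b)/100\rfloor,\qquad\lceil\log^{20}b\rceil,\qquad\lfloor b/\log^3b\rfloor .$$

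A data point has two independent components $(x_1,x_2)$.

- To draw $x_1$, choose one of the four spheres uniformly and then a uniform point on it. The kernel $\kappa_1$ equals $\langle x_1,y_1\rangle$ within the ruler, $(9+\langle x_1,y_1\rangle)/10$ within each test sphere, and zero between different spheres.
- The component $x_2$ is uniform on another copy of the ruler, and $\kappa_2=\langle x_2,y_2\rangle$.

The target is $(\kappa_1+\kappa_2)/2$. Any further kernels are constant and have weight zero. Their bits are independent noise, which we merge into the second block. Let $f$ denote the first block, padded with constant bits to length $b$.

By Archimedes' theorem, the inner product of a fixed ruler point with a random one is uniform on $[-1,1]$. This is all we need from the rulers.

### 3.3 Two Kernels Force an Affine Calibration

**LEMMA 2.** *Suppose an allocated code has $\mathcal E_p<\varepsilon^2$ on this instance, with $\varepsilon$ sufficiently small. Then there is $w\in(0,2]$, common to the three test spheres, with the following property. On each test sphere there is a function $a$ with $|a|\le wb+1$ such that*

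$$\Delta(q,y)=w\langle f(q),f(y)\rangle-\langle q,y\rangle-a(q)\tag{1}$$

*satisfies $\|\min(1,|\Delta|)\|_p\lesssim\varepsilon$ for independent $q,y$ on that sphere.*

PROOF. Choose $G$ with $L^p$ error at most $\varepsilon$, and fix the query's second component so that this bound still holds. Let $v$ be the inner product of the second blocks, and let $t=\kappa_2$. The pair $(v,t)$ is independent of the first components, and $t$ is uniform on $[-1,1]$.

From now on $q,y$ denote first components. Put

$$u=\langle f(q),f(y)\rangle,\qquad s=\kappa_1(q,y),\qquad X=|2G_q(u+v)-s-t|,$$

where $G$ is shifted to account for the padding. The function $\eta(q,y)=\mathrm E_{v,t}X$ has $\|\eta\|_p\le2\varepsilon$. Primes refer to a second database point with the same query.

*Step 1: a calibration common to all queries.* Define the odd nondecreasing functions

$$\psi(z)=\mathrm E\,\mathrm{sign}(z+v-v'),\qquad\Psi(z)=\mathrm E\,\mathrm{sign}(z+t-t').$$

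Fix $q,y,y'$, and let $Y=s+t-s'-t'$. If $|Y|>X+X'$, then $u+v-u'-v'$ has the sign of $Y$, because $G_q$ is monotone. Since $t'$ is independent of $(t,X)$ and has density $1/2$, we have $\Pr(|Y|\le2X)\le2\eta$. Likewise $\Pr(|Y|\le2X')\le2\eta'$. Hence

$$|\psi(u-u')-\Psi(s-s')|\le4(\eta+\eta').$$

On $[-1,1]$ the slope of $\Psi$ is at least $1/2$. Clip $\psi$ to $\Psi([-1,1])$ and apply $\Psi^{-1}$. This gives an odd nondecreasing function $\Gamma$ with

$$|\Gamma(u-u')-(s-s')|\le8(\eta+\eta')\qquad\text{whenever }|s-s'|\le1.\tag{2}$$

*Step 2: $\Gamma$ is nearly additive.* Choose $q$ on the ruler so that $\eta(q,y)$ has mean at most $32\varepsilon$ over $y$ on the ruler. By Markov's inequality, all $s\in[-1,1]$ outside a set of length $1/50$ are realized by some $y$ with $\eta\le3200\varepsilon$. Call these values good, and let $u(s)$ be the value of $u$ at such a $y$. With $\delta=51200\varepsilon$, good values at distance at most one satisfy

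$$|\Gamma(u(s)-u(s'))-(s-s')|\le\delta .$$

Suppose $\Gamma(z),\Gamma(z')\in[0,1/3]$. Put $r=\Gamma(z)+2\delta$ and $r'=\Gamma(z')+2\delta$. Since $3/50<1/10$, there is $s\in[-1/10,0]$ for which $s$, $s+r$ and $s+r+r'$ are all good. Monotonicity of $\Gamma$ gives

$$u(s+r)-u(s)>z,\qquad u(s+r+r')-u(s+r)>z'.$$

Adding these and applying $\Gamma$ yields $\Gamma(z+z')\le r+r'+\delta$. Using $-2\delta$ in place of $2\delta$ gives the corresponding lower bound. Thus

$$|\Gamma(z+z')-\Gamma(z)-\Gamma(z')|\le5\delta.\tag{3}$$

*Step 3: $\Gamma$ is nearly linear.* Choose good values $s$ and $s+0.3$, and let $Z=u(s+0.3)-u(s)$. Then $\Gamma(Z)\in[0.29,0.31]$, and $Z$ is a positive even integer. Set $w=10\Gamma(Z)/Z\in(0,2]$.

Let $D(z)=\Gamma(z)-wz/10$ and $D^*=\sup_{[0,Z]}|D|$. For $0\le z\le Z/2$, (3) gives $|D(z)|\le(D^*+5\delta)/2$. For $Z/2<z\le Z$, it gives $|D(z)|\le|D(Z-z)|+5\delta$, since $D(Z)=0$. Hence $D^*\le15\delta$.

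Now let $q,y,y'$ lie on one test sphere, so that $|s-s'|\le1/5$. If $\eta+\eta'\le1/100$, then (2) gives $|\Gamma(u-u')|\le0.28$, so $|u-u'|<Z$ and the bound on $D$ applies. In that case, and trivially in the other,

$$\min\big(1,\,|w(u-u')-\langle q,y-y'\rangle|\big)\le100(\eta+\eta')+150\delta .$$

Fix $y'$ so that the right side has $L^p$ norm $O(\varepsilon)$ in $(q,y)$. Then take $a(q)=w\langle f(q),f(y')\rangle-\langle q,y'\rangle$. $\square$

The number $w$ is the weight of one bit. We will show that $wb\gtrsim\log b$ and that $\varepsilon^2\gtrsim w$.

### 3.4 Removing the Exceptional Pairs

Lemmas 3, 4 and 6 assume the conclusion of Lemma 2 and

$$b^{-1/2}\le\varepsilon\le b^{-1/2}\log b.\tag{4}$$

Put $R=wb+2\le2b+2$, so that $|\Delta|\le2R$. On a test sphere in $\mathbb R^d$, with coordinates $x^{(i)}$, define operators on $L^2$ by

$$M=w\sum_{j=1}^b f_j\otimes f_j,\qquad K=\sum_{i=1}^d x^{(i)}\otimes x^{(i)}.$$

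Then $\Delta$ is the integral kernel of $M-K-a\otimes1$. We write $|\cdot|_F$ for the Frobenius (Hilbert–Schmidt) norm. For an operator $T$ of finite rank and an orthogonal projection $P$ that annihilates constants,

$$|\mathrm{tr}\,T|\le\sqrt{\mathrm{rank}\,T}\,|T|_F,\qquad|P(M-K)P|_F\le\|\Delta\|_2,\qquad|PMP|_F^2\ge w^2\sum_j\|Pf_j\|_2^4.\tag{5}$$

The last inequality keeps the diagonal terms of $w^2\sum_{j,k}\langle Pf_j,Pf_k\rangle^2$.

Lemma 2 controls only the truncated error. The next lemma shows that a short label accounts for the large errors.

**LEMMA 3.** *On each test sphere there are an event $S$ and a finite-valued function $W$ on $S$ such that $Q=I-\mathrm E_S[\,\cdot\mid W]$ satisfies*

$$|Q(M-K)Q|_F\lesssim\varepsilon$$

*on the $L^2$ space of the distribution conditioned on $S$. Either of the following can be arranged:*

*(a) $\Pr S\ge1/2$ and $W$ has entropy $O(\log^5b)$;*

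*(b) $S$ is the whole space and $W$ has entropy $O(R^3\log^2b)$.*

PROOF. Write $\Delta(q,y)=\langle\theta(q),\zeta(y)\rangle$, where

$$\theta(q)=(\sqrt w f(q),-q,-a(q)),\qquad\zeta(y)=(\sqrt w f(y),y,1).$$

These vectors have at most $3b$ coordinates, with $|\theta|^2\le R^2$ and $|\zeta|^2=R$. Let $\lambda=\varepsilon^2/R^2$. We first find $S$ and $L\ge1$ such that $\Sigma=\mathrm E_S\zeta\zeta^\top$ satisfies

$$\zeta^\top(\Sigma+\lambda I)^{-1}\zeta\le L\quad\text{on }S.\tag{6}$$

For (b), take $L=R^3/\varepsilon^2$.

For (a), let $S_0$ be the whole space, and define

$$A_i=\lambda I+\mathrm E[\zeta\zeta^\top1_{S_i}],\qquad S_{i+1}=S_i\cap\{\zeta^\top A_i^{-1}\zeta\le L\}.$$

By concavity, $\log\det A_{i+1}\le\log\det A_i-L\Pr(S_i\setminus S_{i+1})$. The total decrease is at most $3b\log(1+R/\lambda)\lesssim b\log b$. So for $L=Cb\log b$, the set $S=\bigcap_iS_i$ has probability at least $1/2$. Passing to the limit gives (6), since $\lim A_i\preceq\Sigma+\lambda I$.

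The matrix Chernoff bound [16] states the following. For $k$ independent positive semidefinite $D\times D$ matrices of mean $I$ and norm at most $B$, the average dominates $I/2$ except with probability at most $De^{-k/(8B)}$.

Sample $k=\lceil CL\log b\rceil$ points $y_i$ from $S$. Apply the bound to the matrices $\zeta(y_i)\zeta(y_i)^\top+\lambda I$, multiplied on both sides by $(\Sigma+\lambda I)^{-1/2}$, with $B=L+1$. Together with Markov's inequality, this lets us fix the sample so that

$$\Sigma\preceq\frac2k\sum_i\zeta(y_i)\zeta(y_i)^\top+\lambda I,\qquad\frac1k\sum_i\mathrm E_S\min(1,\Delta(q,y_i)^2)\lesssim\varepsilon^2.\tag{7}$$

Let $W_i(q)$ be $\Delta(q,y_i)$ rounded toward zero to an integer, and let $W=(W_1,\dots,W_k)$. Each $W_i$ takes $O(b)$ values. By (7), the average $\pi$ of the probabilities $\Pr_S(W_i\ne0)$ is $O(\varepsilon^2)$. The entropy of $W$ is therefore at most

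$$k\pi\log(Cb/\pi)\lesssim L\varepsilon^2\log^2b,$$

which gives the bounds in (a) and (b).

Finally, put $\vartheta=\theta-\mathrm E_S[\theta\mid W]$. Conditional expectation minimizes squared error, so

$$\mathrm E_S\langle\vartheta(q),\zeta(y_i)\rangle^2\le\mathrm E_S(\Delta(q,y_i)-W_i)^2\le\mathrm E_S\min(1,\Delta(q,y_i)^2).$$

By (7), $\mathrm E_S\,\vartheta^\top\Sigma\vartheta\lesssim\varepsilon^2+\lambda R^2=2\varepsilon^2$. The left side equals $|Q(M-K-a\otimes1)|_F^2$. Multiplying by $Q$ on the right removes $a\otimes1$. $\square$

For such a label, put $V_j=\|Qf_j\|_2^2$. A sign with mean $\nu$ has variance and mean absolute deviation both equal to $1-\nu^2$. Consequently

$$\|Qf_j\|_1=V_j.\tag{8}$$

**LEMMA 4.** *We have $R\lesssim\log^4b$. Hence $\|\Delta\|_2\le b^{-2/5}$ on every test sphere.*

PROOF. Apply Lemma 3(a) to the large sphere, and put $M'=QMQ$ and $K'=QKQ$. Since $\Pr S\ge1/2$, we have $|K'|_F\le2/\sqrt d$. Lemma 1 with $\Phi(x)=x$ gives $\mathrm{tr}\,K'\ge1/2$, so $|K'|_F\ge1/(2\sqrt d)$. By (4), $\varepsilon=o(1/\sqrt d)$. It follows that

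$$w^2\sum_jV_j^2\le|M'|_F^2\le\frac9d,\qquad w\sum_j\big|\mathrm E_S[(Qf_j)\,x]\big|^2=\mathrm{tr}(M'K')\ge\frac1{8d}.$$

For a unit vector $e$, concentration gives $\Pr_S\big(|\langle e,x\rangle|>C\sqrt{(\log b)/d}\big)\le b^{-2}/2$. So (8) implies

$$\big|\mathrm E_S[(Qf_j)\,x]\big|\le CV_j\sqrt{(\log b)/d}+b^{-2}.$$

Thus $w\sum_jV_j^2\gtrsim1/\log b$. Comparing with the upper bound gives $w\lesssim(\log b)/d$, which proves the first claim. The second follows from $|\Delta|\le2R\min(1,|\Delta|)$. $\square$

### 3.5 Most Bits Are Nearly Affine

Write the projection of $f_j$ onto linear functions as $\beta_jg_j$, where $\beta_j\ge0$ and $g_j=\sqrt d\,\langle e_j,x\rangle$ for a unit vector $e_j$. Call $\omega_j=w\beta_j^2$ the *mass* of bit $j$. Put $\sigma_j^2=\mathrm{Var}\,f_j$ and $\tau=w\sum_j\sigma_j^2$, so that $\tau\le wb$ when $w>0$.

**LEMMA 5.** *Let $\gamma^2=d$ on the small sphere and $\gamma^2=\lceil\log\log b\rceil$ on the medium sphere. On either sphere, suppose $\Delta$ has the form (1) with $w>0$, $\|\Delta\|_2\le b^{-2/5}$ and $\tau\lesssim\log^4b$. Then $\sum_j\omega_je_je_j^\top\preceq2I/d$. Moreover, there is a set $J$ of bits of total mass $1-o(1)$ such that*

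$$\sigma_j\ge\gamma\beta_j/12\quad\text{and}\quad\mathrm E[f_j\sin g_j]\ge\beta_j/3\qquad(j\in J).$$

*In particular, $\tau\gtrsim\log b$ on the small sphere.*

PROOF. Applying (5) to the projection onto linear functions gives

$$\Big|\sum_j\omega_je_je_j^\top-I/d\Big|_F\le b^{-2/5}.\tag{9}$$

This proves the matrix bound and shows that the total mass is $1+o(1)$.

Let $k=22\gamma^2$. Let $P$ project onto the polynomials in $x$ of degree at most $k$ that are orthogonal to affine functions. Its rank is at most $\binom{d+k}k$. This is at most $2^{23d}\le b^{1/5}$ on the small sphere, and it is $b^{o(1)}$ on the medium sphere. Since $PKP=0$, (5) gives $w\sum_j\|Pf_j\|_2^2\le b^{-3/10}$. Define

$$J=\{j:\ \|Pf_j\|_2\le b^{-1/10}\beta_j,\ \ \sigma_j\le\beta_j\log^3b\}.$$

The mass outside $J$ is at most $b^{-1/10}+\tau/\log^6b=o(1)$.

The variable $g=g_j$ is symmetric, and its even moments are

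$$\mathrm Eg^{2n}=(2n-1)!!\prod_{i=0}^{n-1}\frac d{d+2i}\le(2n-1)!!\le2^nn!.\tag{10}$$

Let $F$ be one of $e^{\gamma g}$, $e^{-\gamma g}$ and $\sin g$. Then $\|F\|_2\le e^{\gamma^2}\le b^{1/100}$. The $L^2$ distance from $F$ to its Taylor polynomial of degree $k$ is at most $\sum_{n>k}(2e\gamma^2/n)^{n/2}\le2^{-k}$.

Decompose $f_j=\mathrm Ef_j+\beta_jg+Pf_j+r_j$. The remainder $r_j$ is orthogonal to polynomials of degree at most $k$, and $\|r_j\|_2\le\sigma_j$. Uniformly over $j\in J$, therefore,

$$\big|\mathrm E[f_jF]-\mathrm Ef_j\,\mathrm EF-\beta_j\mathrm E[gF]\big|\le\beta_j\big(b^{-9/100}+2^{-k}\log^3b\big)=o(1)\beta_j.\tag{11}$$

For $F=\sin g$, we have $\mathrm EF=0$ and $\mathrm E[gF]\ge\mathrm E[g^2-g^4/6]\ge1/2$. This gives the bound on $\mathrm E[f_j\sin g_j]$.

For the exponentials, put $N(\gamma)=\mathrm Ee^{\gamma g}\ge1$. By (10),

$$N(\gamma)\ge\sum_{n\le d}\frac{(\gamma^2/6)^n}{n!}\ge\tfrac12e^{\gamma^2/6}.$$

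The last step is Markov's inequality for a Poisson variable of mean $\gamma^2/6\le d/6$. Since $\log N$ is convex and vanishes at zero, $\rho=N'(\gamma)/N(\gamma)$ is at least $\gamma/6-o(1)$.

Divide (11) by $N(\gamma)$ and use $|f_j|=1$. This gives $|\mathrm Ef_j\pm\beta_j\rho|\le1+o(1)\beta_j$ for both signs. As $\gamma\to\infty$, we conclude that

$$\gamma\beta_j/12\le1-|\mathrm Ef_j|\le\sigma_j.$$

Squaring and summing over $J$ gives $\tau\gtrsim\gamma^2$. $\square$

**LEMMA 6.** *We have $w\lesssim\varepsilon^2$.*

PROOF. Work on the medium sphere, where Lemma 5 applies by Lemma 4. Take $W$ from Lemma 3(b). Its entropy is $O(\log^{14}b)$.

The map $\Phi=(\sqrt{\omega_j}\sin g_j)_j$ has mean zero. It is $\sqrt2$-Lipschitz by the matrix bound in Lemma 5. Lemma 1 gives

$$\sum_j\omega_j\big\|\mathrm E[\sin g_j\mid W]\big\|_2^2\lesssim\log^{-6}b.$$

Discard from $J$ the set $B$ of bits with $\|\mathrm E[\sin g_j\mid W]\|_2>\beta_j/6$. By Cauchy–Schwarz and Lemma 4, its mass is at most

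$$\sqrt{wb}\,\Big(\sum_{j\in B}\omega_j\beta_j^2\Big)^{1/2}\lesssim1/\log b.$$

For each remaining bit, (8) gives

$$V_j\ge\mathrm E[(Qf_j)\sin g_j]=\mathrm E[f_j\sin g_j]-\mathrm E\big[f_j\,\mathrm E[\sin g_j\mid W]\big]\ge\beta_j/6.$$

Let $P'$ project onto the span of the functions $Qx^{(i)}$. By Lemma 3,

$$w\sum_j\|P'f_j\|_2^2=\mathrm{tr}(P'MP')\le\mathrm{tr}\,K+C\varepsilon\sqrt d\le2.$$

Discard also the bits with $\|P'f_j\|_2^2>\beta_j/12$. Since $\sigma_j\le1$, we have $\beta_j\le12/\gamma$ on $J$. So these bits have mass at most $288/\gamma=o(1)$.

The surviving bits have mass $1-o(1)$, and for each of them the projection $\Pi=Q-P'$ satisfies $\|\Pi f_j\|_2^2\ge\beta_j/12$. As $\Pi K\Pi=0$, Lemma 3 and (5) yield

$$\varepsilon^2\gtrsim|\Pi M\Pi|_F^2\ge w^2\sum_j\|\Pi f_j\|_2^4\ge(1-o(1))\,w/144.\qquad\square$$

### 3.6 Proof of the Lower Bounds

On the small sphere, apply (5) to the projection $P$ onto mean-zero functions. The operator $P(M-K)P$ has trace $\tau-1$ and rank at most $2b$, so

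$$|\tau-1|\le\sqrt{2b}\,\|\Delta\|_2.\tag{12}$$

**Theorem 1, allocated codes.** Put $\varepsilon^2=\max(1/b,\,2\mathcal E_p(h))$. If $\varepsilon>b^{-1/2}\log b$, there is nothing to prove, so assume (4).

By Lemmas 2, 4 and 5, the small sphere has $wb\ge\tau\gtrsim\log b$. Lemma 6 then gives

$$\varepsilon^2\gtrsim w\gtrsim(\log b)/b.$$

In particular $\varepsilon^2=2\mathcal E_p(h)$ for large $b$. This settles $p=2$.

For $p>2$, Lemma 2 gives $\Pr(|\Delta|>1)\lesssim\varepsilon^p$. By Lemma 4 and (4),

$$\|\Delta\|_2^2\lesssim\varepsilon^2+R^2\varepsilon^p\lesssim\varepsilon^2.$$

Now (12) and $\tau\gtrsim\log b$ give $\varepsilon^2\gtrsim\log^2b/b$.

To obtain a finite database, partition every sphere into the same sufficiently large number of cells, of equal measure and of diameter at most $b^{-2}$. Choose one representative in each cell, and take all pairs $(x_1,x_2)$ of representatives. An allocated code for this database induces one for the continuous instance, with $L^p$ error larger by at most $O(b^{-2})$. So both bounds persist.

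**Theorem 1, unrestricted codes.** Let the target be the linear kernel on the sphere of $\mathbb R^d$, where $d=Cb$. For large $C$, Lemma 1 gives $\mathrm E|\bar y|^2\le1/2$, where $\bar y=\mathrm E[y\mid h(y)]$. Any estimate based on $q$, $h(q)$ and $h(y)$ has mean squared error at least $\mathrm E\langle q,y-\bar y\rangle^2\ge1/(2d)$. Finally, $\mathcal E_p\ge\mathcal E_2$.

**Theorem 2.** Define $\Delta$ by (1), with $f=h$ and constant $a$. We may assume $\|\Delta\|_2\le b^{-1/2}\log b$. The derivation of (9) holds for every real $w$, and (9) forces $w>0$. By (12), $\tau\lesssim\log b$, so Lemma 5 applies and gives $\tau\gtrsim\log b$. A second use of (12) gives $\|\Delta\|_2\gtrsim b^{-1/2}\log b$. $\square$

## 4. CODES THAT MATCH THE LOWER BOUNDS

### 4.1 Overview

Each code below starts from shared Gaussian projections. We bound its expected error for every fixed pair $q,y$. Averaging then shows that, on any instance, some fixed draw of the projections meets the bound. Unused bits are constant, and we omit their known contribution to the inner product.

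For unrestricted codes, apply random hyperplanes [5] to the unit vector $\bigoplus_l\sqrt{\alpha_l}\,\phi_l(x)$. The Hamming distance $D$ is binomial with parameters $b$ and $\arccos(\kappa)/\pi$. Cosine is 1-Lipschitz, so Hoeffding's inequality shows that $\cos(\pi D/b)$ has $L^p$ error $O(b^{-1/2})$. This proves $\mathcal R_p^{\rm free}=O(1/b)$.

For allocated codes, put $n=\lceil8\log b\rceil$. A *clipped projection* $z$ for kernel $l$ is a centered Gaussian process with covariance $\alpha_l\kappa_l$, clipped to $[-\sqrt n,\sqrt n]$. Clipping changes each value by at most $\sqrt2e^{-n/4}$ in $L^2$. Hence

$$\mathrm E[z(q)z(y)]=\alpha_l\kappa_l(q,y)+O(b^{-2}).\tag{13}$$

### 4.2 Independent Rounding for Higher Moments

The rounding of Charikar and Wirth [6] suffices for $p>2$. Give each kernel $b'=\lfloor b/m\rfloor$ independent clipped projections. For each projection $z$, output a random sign with mean $z(x)/\sqrt n$.

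The estimate $(n/b')\langle h(q),h(y)\rangle$ has mean $\kappa(q,y)+O(b^{-2})$. It is a sum of $mb'$ independent terms bounded by $n/b'$. By Hoeffding's inequality, its $L^p$ error is $O(b^{-1/2}\log b)$. This proves the upper bound for $p>2$ in Theorem 1. Taking $m=1$ and $p=2$ completes Theorem 2.

### 4.3 Masked Rounding for Mean Squared Error

To save a logarithm at $p=2$, we start each key from a random Hadamard word and flip only a small fraction of its bits. Different Hadamard words cancel exactly. Equal words cause a large error, but they are rare, and the calibration clips that error.

We use Srinivasan's dependent rounding [15]. Given $\pi\in[0,1]^n$, it samples $s\in\{0,1\}^n$ in $O(n)$ operations with

$$\mathrm Es_j=\pi_j,\qquad\mathrm Es_js_k\le\pi_j\pi_k\ \ (j\ne k),\qquad\Big|\sum_js_j-\sum_j\pi_j\Big|\le1.\tag{14}$$

A sum that is not an integer is handled by adding one dummy coordinate.

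---

**Algorithm 1** Masked encoding of a point $x$ for kernel $l$

INPUT:
- the largest power of two $N$ with $Nn\le b/m$
- an $N\times N$ Hadamard matrix $U$ with entries $\pm1$
- independent clipped projections $z_{ij}$ for kernel $l$, where $i\le N$ and $j\le n$

1. Draw a fresh uniform index $c\in\{1,\dots,N\}$.
2. For each $i=1,\dots,N$:
   - set $\sigma=U_{ci}$ and $\pi_j=(\sigma z_{ij}(x))_+/\sqrt n$ for $j\le n$;
   - sample $s$ as in (14), using fresh coins;
   - set $h_{ij}(x)=\sigma(1-2s_j)$ for $j\le n$.

OUTPUT: the $Nn$ bits $h_{ij}(x)$

---

**THEOREM 3.** *Fix $m$, and run Algorithm 1 independently for each kernel. For every pair $q,y$, the estimate $\langle h(q),h(y)\rangle/N$, clipped to $[-1,1]$, has expected squared error $O(\log b/b)$ for $\kappa(q,y)$. The expectation is over the projections and the coins.*

PROOF. Fix a kernel $l$, and condition on distinct indices $c,c'$ for $q,y$. Primes refer to $y$, and $|s|=\sum_js_j$. Group $i$ contributes

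$$Y_i=\sigma\sigma'\big(n-2|s|-2|s'|+4\langle s,s'\rangle\big)$$

to the inner product. These contributions are independent.

Exactly half the groups have $\sigma\sigma'=1$. By the symmetry $z\mapsto-z$, the means of $|s|$ and $|s'|$ do not depend on the signs. So the first three terms cancel in $\sum_i\mathrm EY_i$. The mean of $\langle s,s'\rangle$ is $A=\mathrm E[z_+z'_+]$ when the signs agree, and $B=\mathrm E[z_+(-z')_+]$ otherwise. Since $\mathrm E[zz']=2A-2B$,

$$\sum_i\mathrm EY_i=2N(A-B)=N\,\mathrm E[z(q)z(y)].$$

For the variance, note that $\mathrm{Var}\sum_j\pi_j\le1$. By (14), $|s|$ and $|s'|$ each have variance at most $4$. Put $X=\sum_j\pi_j\pi_j'$. Clipped projections have fourth moment at most $3$, so $\|X\|_2\le\sqrt3$. Given the projections, $s$ and $s'$ are independent, and (14) gives

$$\mathrm E\langle s,s'\rangle^2\le\mathrm E[X+X^2]\le5.$$

Thus $\mathrm{Var}\,Y_i=O(1)$.

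If the indices differ for every kernel, (13) shows that the estimate has bias $O(b^{-2})$ and variance $O(1/N)$ before clipping. Clipping cannot increase the error. The remaining event has probability at most $m/N$, and on it the clipped error is at most $2$. The expected squared error is therefore $O(1/N)=O(\log b/b)$. $\square$

This completes the proof of Theorem 1.

### 4.4 Time Complexity Analysis

Once the projections are available, both allocated codes encode a point in $O(b)$ arithmetic operations. Ranking uses ordinary Hamming distance, and the calibration need not be computed. The analysis assumes exact Gaussian projections. Approximating them from sampled data points, as in [12], introduces an error that is not counted here.

## 5. CONCLUSIONS

For a fixed number $m\ge2$ of normalized kernels, we determined the optimal worst-case order of error when allocated codes rank by total Hamming distance. Relative to hashing the combined kernel, the squared error grows by a factor $\Theta(\log b)$ at $p=2$ and $\Theta(\log^2b)$ at each fixed $p>2$. No rule for learning the allocation or the hash functions removes this loss.

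The loss comes from adding the distances before calibrating them. If the ranking rule sees the block distances $D_l$ separately, then random hyperplanes with $b'=\lfloor b/m\rfloor$ bits per kernel and the score $\sum_l\alpha_l\cos(\pi D_l/b')$ restore the rate $O(1/b)$, as in Section 4.1.

These results are asymptotic, and their constants are not optimized. They concern a weighted sum of kernels, so they do not contradict the gains in mean average precision that [18] reports at $b=300$. The optimal rate for $1\le p<2$ remains open, as does its dependence on a growing number of kernels.
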